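\documentclass[12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal{N}_{\varepsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title[Minimax bias of functionals of quantile Zenga and D curves]{Minimax contamination bias of functionals of the quantile Zenga and D curves: exact bounds for the Weibull and related distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Minimum distance (MD) estimators based on the quantile Zenga curve $qZ$ or the quantile $D$ curve $qD$ are functionals of that curve. We find the smallest worst-case bias that any functional of either curve can have under $\eps$-contamination of a Weibull, lognormal or log-logistic model, for every $\eps<1/2$. The lower bounds come from pairs of contaminated distributions with identical curves. They are attained by using only the minimum of $qZ$, or a single value of $qD$. Every functional of $qD$ breaks down, in the worst case over the shape parameter, at $\eps=1/3$. In the Weibull model the worst-case bias of the MD estimators of the curves exceeds the optimal one by a factor of order at least $\log(1/\eps)$. We also construct an estimator from the jumps of either empirical curve whose limit is not a functional of the population curve. For independent observations from a fixed contaminated distribution it attains the minimax bias available from the complete sample.
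\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Resistance to outliers is one of the main reasons for describing inequality by quantiles rather than by partial means. For a positive random variable $X$ with quantile function $Q$, the quantile versions of the Zenga and $D$ curves are
\[
qZ(p)=1-\frac{Q(p/2)}{Q((1+p)/2)},\qquad
qD(p)=1-\frac{Q(p/2)}{Q(1-p/2)},\qquad p\in(0,1).
\]
Their integrals are the indices $qZI$ and $qDI$. The curves go back to Prendergast and Staudte \cite{PS2018}. Jokiel-Rokita and Pi\k{a}tek studied their estimation in a nonparametric model \cite{JP2023} and from grouped data \cite{JP2026}. We write $qZ_n$ and $qD_n$ for the curves obtained from the empirical quantile function, and regard all curves as elements of $L^2(0,1)$, with norm $\|\cdot\|$.

Pi\k{a}tek \cite{Piatek} proposed to fit a parametric model by minimising the distance between the model curve and $qZ_n$ or $qD_n$, and studied the consistency and asymptotic normality of these minimum distance (MD) estimators. In the simulations for the Weibull distribution reported there, they were less accurate than maximum likelihood. Their natural advantage would be robustness, and we ask how far it can be improved. One may change the weights or the norm, or replace the minimisation by any other rule applied to the curve. However, neither curve determines the distribution, even up to scale, and contamination can exploit this.

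For the Weibull shape parameter, taking logarithms gives a problem of estimating scale with unknown location. The closest earlier results on that problem concern particular classes of estimators. Martin and Zamar \cite{MZ1993} showed that a rescaled length of the shortest half, or shorth \cite{Grubel1988,RL1988}, has approximately minimax bias among M-estimators of scale with general location. Collins \cite{Collins2003} treated L-estimators at symmetric models, and Croux and Haesbroeck \cite{CH2001} computed the maximum bias of several estimators based on subranges. Prendergast and Staudte \cite{PS2015} gave the breakdown point of a single ratio of quantiles, which is at most $1/3$. Explicit robust estimators for the Weibull model can be found in \cite{BCC2011} and \cite{AB2026}. General lower bounds on bias \cite{Huber1964,DL1988,HS1993} use a distribution that is a contamination of two different members of the model. They do not measure what is lost by reducing a distribution to a curve.

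In this paper we use the same two-point principle, but construct two contaminated distributions that share only their $qZ$ curve, or only their $qD$ curve. Under conditions satisfied by the Weibull, lognormal and log-logistic models, Theorem~\ref{thm:main} gives the exact largest ratio of shape parameters for which this is possible. It yields the minimax bias over all functionals of the curve, with no assumption of linearity, continuity or equivariance. For example, with $30\%$ contamination, two Weibull distributions can produce the same $qZ$ curve when their shape parameters differ by a factor of up to about $3$. For $qD$ the factor is about $12$, and with one third of contamination it is unlimited.

Section~\ref{sec:model} introduces the contamination model and the estimators. Section~\ref{sec:properties} contains the bounds for functionals, followed by two results on estimators that use the empirical curve in an arbitrary way. Section~\ref{sec:weibull} treats the Weibull distribution and the MD estimators. Numerical values are given in Section~\ref{sec:numbers}, and concluding remarks in Section~\ref{sec:conclusions}.

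\section{Contamination model and estimators}\label{sec:model}
We consider the model $\log X=\mu+\theta W$, where $\mu\in\R$ and $\theta>0$ are unknown. In the Weibull case $\theta=1/\beta$, where $\beta$ is the shape parameter. The variable $W$ has a known density $f$, distribution function $F$ and quantile function $q$. Throughout the paper $f$ is positive on $\R$, three times continuously differentiable, and satisfies $(\log f)''<0$. Put
\[
w=1/f,\qquad g=q'=w\circ q.
\]
Then $w'$ is strictly increasing. The function $1/g$ has derivative $(\log f)'\circ q$, so it is strictly concave, and it tends to $0$ at both ends of $(0,1)$. Hence $g$ is strictly log-convex and tends to infinity at both ends.

The following conditions are assumed only where stated. They are verified for the three models in Section~\ref{sec:weibull}.
\begin{itemize}
\item[(Z)] $(ww')'=\Psi(w')$ for a strictly convex function $\Psi$.
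\item[(D)] $g(1-t)/g(t)$ is nondecreasing on $(0,1/2]$.
\item[(C)] For all $\lambda>1$ and $\mu\in\R$, the ratio $f(y)/f((y-\mu)/\lambda)$ is strictly increasing up to some point and strictly decreasing afterwards.
\end{itemize}
Condition (D) says that $W$ is symmetric or skewed to the left in the sense of van Zwet \cite{vanZwet1964}. Since $g(t)g(1-t)$ is log-convex and symmetric about $1/2$, it is nonincreasing on $(0,1/2]$. Thus (D) implies
\begin{equation}\label{eq:D}
g(1-t)\le g(t)\quad\text{and}\quad g'(t)\le0,\qquad 0<t\le 1/2.
\end{equation}

Fix $0<\eps<1/2$. Let $\N(\theta)$ be the set of distribution functions of $\log X$ of the form
\[
G(y)=(1-\eps)F\Big(\frac{y-\mu}{\theta}\Big)+\eps H(y),
\]
where $\mu\in\R$ and the distribution function $H$ are arbitrary. These sets increase with $\eps$.

A \emph{target} is a map $\tau:(0,\infty)\to L^2(0,1)$ that is pointwise nondecreasing in $\theta$. Both curves of the uncontaminated model are targets. So are both indices and $\log\theta$, viewed as constant functions. The maximum bias of a functional $T$ is
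\[
b_\eps(T;\tau)=\sup_{\theta>0}\ \sup_{G\in\N(\theta)}\|T(G)-\tau(\theta)\|.
\]
We call $T$ a \emph{functional of $qZ$} if $T(G)$ depends on $G$ only through its $qZ$ curve, and similarly for $qD$. The MD method, with any norm and any rule for choosing among minimisers, defines such functionals.

It is convenient to rescale probabilities so that the uncontaminated part has mass one. Put
\[
\delta=\frac{\eps}{1-\eps},\qquad m=\frac{1+\delta}{2},\qquad
y_G(t)=G^{-1}\Big(\frac{t}{2m}\Big),\quad 0<t<2m.
\]
Note that $m-\delta=1-m$. For $0<t<m$ let
\[
z_G(t)=y_G(t+m)-y_G(t),\qquad d_G(t)=y_G(2m-t)-y_G(t).
\]
The curves of $G$ are $qZ(p)=1-e^{-z_G(mp)}$ and $qD(p)=1-e^{-d_G(mp)}$.

\subsection{A functional of $qZ$}
For $0<\alpha<1$ let $[u_\alpha,v_\alpha]$ be the sublevel set of $g$ that has length $\alpha$. These intervals are nested, and $g(u_\alpha)=g(v_\alpha)$. Define
\begin{equation}\label{eq:S}
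S(\alpha)=q(v_\alpha)-q(u_\alpha)=\min\Big\{\int_0^1 g\,\kappa:\ 0\le\kappa\le1,\ \int_0^1\kappa\ge\alpha\Big\}.
\end{equation}
This is the length of the shortest interval of $F$-probability $\alpha$. It increases from $0$ to $\infty$ and has the continuous derivative $S'(\alpha)=g(u_\alpha)$. We set
\[
\lambda_Z=\frac{S(m)}{S(1-m)},\qquad T_Z(G)=\frac{\inf_t z_G(t)}{S(m)}.
\]
The numerator of $T_Z$ equals $-\log(1-\inf_p qZ(p))$. Thus $T_Z$ is a version of the shorth of $\log X$, read from the lowest point of the $qZ$ curve.

\subsection{A functional of $qD$}
Suppose that $\eps<1/3$, that is, $\delta<1/2$. Let
\[
L(t)=q(1-t)-q(t)\quad(0<t\le\tfrac12),\qquad
U(t)=q(1-t)-q(t-\delta)\quad(\delta<t\le m).
\]
The ratio $U/L$ tends to infinity at both ends of $(\delta,1/2)$, so it has a minimiser $t_\eps$ there. We set
\[
\lambda_D=\frac{U(t_\eps)}{L(t_\eps)},\qquad T_D(G)=\frac{d_G(t_\eps)}{U(t_\eps)}.
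\]
The functional $T_D$ uses only the value $qD(t_\eps/m)$. For $\eps\ge1/3$ we put $\lambda_D=\infty$.

\subsection{An estimator based on the jumps}\label{sec:jumps}
Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered logarithms of the observations, and let $e_k=n(Y_{(k+1)}-Y_{(k)})$. Choose one of the two empirical curves. For $1\le k<n/2$ it is constant on $((2k-1)/n,\,2k/n)$, and we write its value there as $1-e^{-\rho_k}$. For $k+1<n/2$ we have
\[
D_k:=n(\rho_k-\rho_{k+1})=
\begin{cases}
e_k-e_{k^*},\quad k^*=k+\lceil n/2\rceil,&\text{for }qZ_n,\\
e_k+e_{k^*},\quad k^*=n-k,&\text{for }qD_n.
\end{cases}
\]
Divide these indices into consecutive blocks of length $\ell=\lfloor\sqrt n\rfloor$, and discard an incomplete last block. For each block compute the mean $M$ and the variance $V$ (with divisor $\ell$) of its values $D_k$, and form the two numbers
\begin{equation}\label{eq:pair}
\tfrac12\Big|M\pm\sqrt{\max(2V-M^2,0)}\Big|.
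\end{equation}
Let $\nu_n$ be the empirical distribution of the numbers \eqref{eq:pair} from all blocks.

The ratio $S(\alpha+\delta)/S(\alpha)$ tends to infinity at both ends of $(0,1-\delta)$. Let $\alpha_0$ be a minimiser, and define
\[
\lambda_0=\frac{S(\alpha_0+\delta)}{S(\alpha_0)},\qquad
\widehat T_n=\frac{1}{S(\alpha_0+\delta)}\int_0^{(1-\eps)(\alpha_0+\delta)}\nu_n^{-1}(u)\,du.
\]

\section{Properties of the estimators}\label{sec:properties}
\subsection{Functionals of the curves}
We begin with four lemmas. Denote by $\mathcal A$ the set of nondecreasing $1$-Lipschitz maps of $(0,2m)$ onto $(0,1)$. For $\phi\in\mathcal A$, the function $t-\phi(t)$ is nondecreasing and has limits $0$ and $\delta$ at the two ends.

\begin{lemma}\label{lem:param}
We have $G\in\N(\theta)$ if and only if $y_G=\mu+\theta\,q\circ\phi$ for some $\mu\in\R$ and $\phi\in\mathcal A$.
\end{lemma}
\begin{proof}
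If $G\in\N(\theta)$, then $G$ is strictly increasing on $\R$, so $y_G$ is continuous and maps onto $\R$. Put $\phi=F((y_G-\mu)/\theta)$. For $s<t$, the $G$-probability of the open interval $(y_G(s),y_G(t))$ is at most $(t-s)/(2m)=(1-\eps)(t-s)$. It is also at least $(1-\eps)(\phi(t)-\phi(s))$. Hence $\phi\in\mathcal A$.

Conversely, if $\phi\in\mathcal A$, then $|\phi^{-1}(J)|\ge|J|$ for each interval $J\subset(0,1)$. The image under $\phi$ of the uniform distribution on $(0,2m)$ therefore dominates $1-\eps$ times the uniform distribution on $(0,1)$. Applying $\mu+\theta q$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $G\in\N(\theta)$. Then $T_Z(G)\le\theta\le\lambda_ZT_Z(G)$. If \textup{(D)} holds and $\eps<1/3$, then also $T_D(G)\le\theta\le\lambda_DT_D(G)$.
\end{lemma}
\begin{proof}
Take $\phi$ from Lemma~\ref{lem:param}. Since $\phi(t+m)-\phi(t)\ge m-\delta=1-m$, we have $z_G\ge\theta S(1-m)$. Now choose $t$ with $\phi(t)=u_m$. Then $t\le u_m+\delta<m$ and $\phi(t+m)\le v_m$, so $z_G(t)\le\theta S(m)$. This proves the first claim.

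Let $\delta<t<1/2$ and $s=t-\phi(t)\in[0,\delta]$. We have $1-t\le\phi(2m-t)\le2m-t-s$, and therefore
\[
L(t)\le d_G(t)/\theta\le q(2m-t-s)-q(t-s).
\]
The right-hand side is convex in $s$, because $g'$ is increasing. Its value at $s=\delta$ is $U(t)$. By \eqref{eq:D}, this exceeds its value at $s=0$ by $\int_{t-\delta}^t[g(u)-g(1-u)]\,du\ge0$. Hence $\theta L(t)\le d_G(t)\le\theta U(t)$, and we take $t=t_\eps$.
\end{proof}

The next lemma is an instance of the sign-change argument for convex inequalities \cite{KN1963}.

\begin{lemma}\label{lem:average}
Assume \textup{(Z)}. Let $I_1,I_2$ be compact intervals with $|I_1|>|I_2|>0$ on which $w'$ has the same average. Then the average of $(ww')'$ is strictly larger on $I_1$ than on $I_2$.
\end{lemma}
\begin{proof}
The average of $w'$ is strictly increasing in each endpoint of the interval, so $I_2\subset I_1$. Let $\Psi_0$ be the affine function that agrees with $\Psi$ at the values of $w'$ at the endpoints of $I_2$. The function $\varrho=(\Psi-\Psi_0)(w')$ is negative in the interior of $I_2$ and positive outside $I_2$. As $\Psi_0(w')$ has the same average on both intervals, the difference in question is
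\[
\frac1{|I_1|}\int_{I_1\setminus I_2}\varrho+\Big(\frac1{|I_1|}-\frac1{|I_2|}\Big)\int_{I_2}\varrho>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chi}
Assume \textup{(D)} and let $\lambda>1$. The function
\[
\chi(t)=F\big(\lambda q(t)-(\lambda-1)q(1-t)\big)
\]
is increasing and convex on $(0,1/2]$.
\end{lemma}
\begin{proof}
Write $\chi=F\circ y$, $a(t)=g(t)$ and $b(t)=g(1-t)$. Then $y'=\lambda a+(\lambda-1)b\ge a$. By (D) we have $b'/b\ge a'/a$, so $y''\ge(a'/a)y'$. Since $y\le q$, concavity of $\log f$ and \eqref{eq:D} give $(\log f)'(y)\ge(\log f)'(q)=-a'/a^2\ge0$. Thus
\[
\frac{\chi''}{f(y)}=(\log f)'(y)\,(y')^2+y''\ge-\frac{a'}{a^2}\,a\,y'+\frac{a'}{a}\,y'=0.\qedhere
\]
\end{proof}

The main result shows that the rest of the curve cannot improve the factors in Lemma~\ref{lem:upper}.

\begin{theorem}\label{thm:main}
Let $0<\eps<1/2$, $\theta>0$ and $1<\lambda<\infty$.
\begin{itemize}
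\item[(i)] Under \textup{(Z)}, there exist $G_1\in\N(\theta)$ and $G_2\in\N(\lambda\theta)$ with the same $qZ$ curve if and only if $\lambda\le\lambda_Z$.
\item[(ii)] Under \textup{(D)}, there exist $G_1\in\N(\theta)$ and $G_2\in\N(\lambda\theta)$ with the same $qD$ curve if and only if $\lambda\le\lambda_D$. In particular, for $\eps\ge1/3$ they exist for every $\lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
If the $qZ$ curves coincide, Lemma~\ref{lem:upper} gives $\lambda\theta\le\lambda_ZT_Z(G_2)=\lambda_ZT_Z(G_1)\le\lambda_Z\theta$. The same argument applies to $qD$ when $\lambda_D<\infty$. For the converse statements we construct $\phi_1,\phi_2\in\mathcal A$ and use Lemma~\ref{lem:param} with
\[
y_{G_1}=\theta\,q\circ\phi_1,\qquad y_{G_2}=\lambda\theta\,q\circ\phi_2.
\]

\emph{Construction for $qZ$.} The number $\lambda_Z$ is continuous in $\eps$ and tends to $1$ as $\eps\to0$. After decreasing $\eps$ we may assume that $\lambda=\lambda_Z$. Denote $[u_m,v_m]$ by $[u_1,v_1]$ and $[u_{1-m},v_{1-m}]$ by $[u_2,v_2]$. Then
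\begin{equation}\label{eq:sum}
(v_1-u_1)+(v_2-u_2)=1.
\end{equation}
The functions
\begin{align*}
A(s)&=q(v_1+s)+\lambda q(u_2+s),& -u_2&<s<1-v_1,\\
B(s)&=q(u_1+s)+\lambda q(v_2+s),& -u_1&<s<1-v_2,
\end{align*}
are increasing diffeomorphisms onto $\R$. Let $\Phi=B^{-1}\circ A$. The choice of $\lambda$ gives $A(0)=B(0)$, and $g(u_i)=g(v_i)$ gives $A'(0)=B'(0)$. Hence $\Phi(0)=0$ and $\Phi'(0)=1$.

We claim that $\Phi''(s)>0$ whenever $\Phi'(s)=1$. For such an $s$ put $r=\Phi(s)$ and
\[
I_1=[q(u_1+r),\,q(v_1+s)],\qquad I_2=[q(u_2+s),\,q(v_2+r)].
\]
The equation $A(s)=B(r)$ says that the signed length of $I_1$ is $\lambda$ times that of $I_2$. By \eqref{eq:sum} their signed $F$-probabilities add up to $1$, so both lengths are positive. The equation $A'(s)=B'(r)$ reads $\int_{I_1}w'=\lambda\int_{I_2}w'$, so $w'$ has the same average on both intervals. Since $g'=(ww')\circ q$, Lemma~\ref{lem:average} yields
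\[
B'(r)\Phi''(s)=A''(s)-B''(r)=\int_{I_1}(ww')'-\lambda\int_{I_2}(ww')'>0,
\]
as claimed. A function with positive derivative at each of its zeros has at most one zero. Therefore $\Phi'<1$ to the left of $0$ and $\Phi'>1$ to the right of $0$. It follows that
\[
\psi(s)=\begin{cases}\Phi(s),&-u_2<s\le0,\\ \Phi^{-1}(s),&0\le s<1-v_2,\end{cases}
\]
is an increasing $1$-Lipschitz map onto $(-u_1,1-v_1)$. Its domain has length $m$.

For $0<t<m$ put $s=t-u_2$, and define $\phi_1$ and $\phi_2$ by the table
\[
\begin{array}{c|cc|cc}
 &\phi_1(t)&\phi_1(t+m)&\phi_2(t)&\phi_2(t+m)\\ \hline
s\le0&u_1+\psi(s)&v_1+s&u_2+s&v_2+\psi(s)\\
s\ge0&u_1+s&v_1+\psi(s)&u_2+\psi(s)&v_2+s
\end{array}
\]
The two rows agree at $s=0$. Both functions tend to $0$ at $0$ and to $1$ at $2m$. They extend continuously to $m$, because \eqref{eq:sum} gives
\begin{align*}
\phi_1(m-)&=u_1+1-v_2=v_1-u_2=\phi_1(m+),\\
\phi_2(m-)&=u_2+1-v_1=v_2-u_1=\phi_2(m+).
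\end{align*}
All slopes lie in $[0,1]$, so $\phi_1,\phi_2\in\mathcal A$. Finally, $(z_{G_1}(t)-z_{G_2}(t))/\theta$ equals $A(s)-B(\psi(s))$ for $s\le0$ and $A(\psi(s))-B(s)$ for $s\ge0$. Both expressions vanish, which proves (i).

\emph{Construction for $qD$.} The function $\chi$ from Lemma~\ref{lem:chi} satisfies $0<\chi(t)<t$ on $(0,1/2)$ and $\chi(1/2)=1/2$. Hence $t-\chi(t)$ attains its maximum $\delta^*$ at a point $t^*$ with
\[
0<\delta^*<t^*<1/2,\qquad\chi'(t^*)=1.
\]
For $\delta<t<1/2$, the inequality $U(t)\ge\lambda L(t)$ is equivalent to $t-\chi(t)\le\delta$, and the cases of equality correspond. Thus $\lambda\le\lambda_D$ implies $\delta^*\le\delta$; for $\delta\ge1/2$ this inequality is automatic. After decreasing $\eps$ we may assume that $\delta=\delta^*$. Then $U\ge\lambda L$ on $(\delta,1/2]$ with equality at $t^*$, and so $U'(t^*)=\lambda L'(t^*)$.

Define
\[
\phi_1(t)=\begin{cases}\chi(t),&0<t\le t^*,\\ t-\delta,&t^*\le t<2m,\end{cases}
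\qquad
\phi_2(t)=\begin{cases}t,&0<t\le t^*,\\ L^{-1}(U(t)/\lambda),&t^*\le t\le m.\end{cases}
\]
Since $U(m)=0$, we have $\phi_2(m)=1/2$, and we extend $\phi_2$ by $\phi_2(2m-t)=1-\phi_2(t)$. Both maps are continuous, increasing and onto $(0,1)$. Lemma~\ref{lem:chi} gives $\phi_1\in\mathcal A$. To get $\phi_2\in\mathcal A$ we must show that $\phi_2'\le1$ on $(t^*,m)$.

On $(\delta,1/2]$ we have
\[
\frac{|U'(t)|}{|L'(t)|}=1+\frac{g(t-\delta)/g(t)-1}{1+g(1-t)/g(t)}.
\]
The numerator is nonnegative by \eqref{eq:D} and nonincreasing by log-convexity of $g$. The denominator is nondecreasing by (D). Hence $|U'|\le\lambda|L'|$ on $[t^*,1/2]$. Moreover, $|U'(t)|=g(t-\delta)+g(1-t)$ and $|L'(t)|=g(t)+g(1-t)$ are convex expressions, symmetric about $m$ and $1/2$ respectively, so they are nonincreasing up to these points.

Let $t\in(t^*,m)$ and $s=\min(t,1/2)$. We have $\phi_2(t)\le s$, because $\phi_2(t)\le1/2$ and $U\ge\lambda L$. Consequently
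\[
|U'(t)|\le|U'(s)|\le\lambda|L'(s)|\le\lambda|L'(\phi_2(t))|,
\]
which is the inequality $\phi_2'(t)\le1$. By construction, $d_{G_1}$ and $d_{G_2}$ both equal $\theta\lambda L$ on $(0,t^*]$ and $\theta U$ on $[t^*,m)$. This proves (ii).
\end{proof}

\begin{corollary}\label{cor:minimax}
Under \textup{(Z)}, for every target $\tau$, the minimum of $b_\eps(T;\tau)$ over all functionals of $qZ$ is
\begin{equation}\label{eq:minimax}
\frac12\sup_{\theta>0}\|\tau(\lambda_Z\theta)-\tau(\theta)\|.
\end{equation}
It is attained by $T=\frac12[\tau(T_Z)+\tau(\lambda_ZT_Z)]$. For the target $\log\theta$ it equals $\frac12\log\lambda_Z$.

Under \textup{(D)} and for $\eps<1/3$, the same holds for functionals of $qD$, with $\lambda_D$ and $T_D$. Under \textup{(D)} and for $\eps\ge1/3$, every functional of $qD$ has infinite maximum bias for $\log\theta$. For either curve or index it then has maximum bias at least $1/2$, which is that of the constant $1/2$.
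\end{corollary}
\begin{proof}
A functional of the curve takes the same value at the distributions $G_1$ and $G_2$ from Theorem~\ref{thm:main}. The triangle inequality gives the lower bound \eqref{eq:minimax}. By Lemma~\ref{lem:upper}, $\tau(\theta)$ lies pointwise between $\tau(T_Z)$ and $\tau(\lambda_ZT_Z)$. Its distance from their average is therefore at most half of the distance between them. The argument for $qD$ is identical. If $\eps\ge1/3$, we may let $\theta\to0$ and $\lambda\theta\to\infty$, and the model curves then tend to $0$ and $1$.
\end{proof}

\begin{remark}
The sample versions of $T_Z$ and $T_D$ converge almost surely to $T_Z(G)$ and $T_D(G)$ for every $G\in\N(\theta)$. Indeed, $G^{-1}$ is continuous, so sample quantiles converge locally uniformly. Since $G^{-1}$ is unbounded in both directions, values of $p$ near $0$ and $1$ eventually do not affect the infimum of $qZ_n$.
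\end{remark}

\begin{remark}
The minimax functionals depend on $\eps$ and need not be consistent at the uncontaminated model. If consistency is required, any consistent estimator of $\theta$, such as maximum likelihood, can be projected onto the sample version of $[T_Z,\lambda_ZT_Z]$. As $S(1-m)<S(1/2)<S(m)$, at the model it is unchanged with probability tending to one. Under contamination the asymptotic error of its plug-in estimator of $\tau$ is at most twice \eqref{eq:minimax}.
\end{remark}

\subsection{Arbitrary functions of the empirical curves}
The limit of a statistic computed from an empirical curve need not be a functional of the population curve. We first show that if the outliers may depend on the sample, the threshold $1/3$ applies to every such statistic computed from $qD_n$.

\begin{theorem}\label{thm:finite}
Let $n\ge3$ and $y=(y_1,\dots,y_n)$ with $y_1<\dots<y_n$. Denote by $\mathcal R_r(\theta)$ the set of logarithmic samples obtained from $\theta y$ by replacing at most $r$ coordinates. There exists a positive statistic $T$, depending only on $qD_n$, such that
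\[
\sup_{\theta>0}\ \sup_{x\in\mathcal R_r(\theta)}|\log T(x)-\log\theta|<\infty
\]
if and only if $3r\le n-2$.
\end{theorem}
\begin{proof}
As an element of $L^2$, the curve $qD_n$ is equivalent to the list of quasi-ranges $R_j(x)=x_{(n+1-j)}-x_{(j)}$, $j\le n/2$. Suppose that $3r\le n-2$ and $x\in\mathcal R_r(\theta)$. The $n-2r$ central order statistics of $x$ lie in $[\theta y_1,\theta y_n]$ and include at least two original points. Thus $R_{r+1}(x)/\theta$ lies between the smallest gap of $y$ and its range, and we take $T=R_{r+1}$.

For the converse it is enough to consider $r=\lceil(n-1)/3\rceil$. Then $0\le n-2r-1\le r$. For $\lambda>1$ define $x\in\mathcal R_r(1)$ and $x'\in\mathcal R_r(\lambda)$ by the replacements
\[
x_{n+1-j}=y_j+\lambda R_j(y)\quad(1\le j\le r),\qquad
x_i'=\lambda y_{r+1}+y_i-y_{r+1}\quad(r+2\le i\le n-r).
\]
Since $R_1(y)>\dots>R_r(y)>0$, both vectors are increasing for large $\lambda$. Both have the quasi-ranges $\lambda R_j(y)$ for $j\le r$ and $R_j(y)$ for $j>r$. Hence $T(x)=T(x')$, and the supremum is at least $\frac12\log\lambda$ for every large $\lambda$.
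\end{proof}

For independent observations from a fixed $G$ the answer is different. The local mean of the jumps gives the sum or the difference of two values of the quantile density, and their local variance separates these values.

\begin{lemma}\label{lem:jumps}
Let the logarithms of the observations be independent with distribution function $G$. Suppose that $G^{-1}$ is locally Lipschitz on $(0,1)$, with almost everywhere derivative $\gamma$. Then, for either curve, $\nu_n$ converges weakly in probability to the distribution $\nu$ of $\gamma$ under Lebesgue measure on $(0,1)$.
\end{lemma}
\begin{proof}
Write $Y_{(k)}=G^{-1}(\xi_k)$, where $\xi_k=(E_0+\dots+E_{k-1})/\Gamma$, $\Gamma=E_0+\dots+E_n$, and the $E_k$ are independent standard exponential variables. For a function $\kappa$ put $e_k(\kappa)=n\int_{\xi_k}^{\xi_{k+1}}\kappa$, so that $e_k=e_k(\gamma)$.

Let $\zeta$ be uniform on $(0,1/2)$ and independent of the $E_k$. Put $\zeta^*=\zeta+1/2$ for $qZ_n$ and $\zeta^*=1-\zeta$ for $qD_n$. Let $K$ be the block containing $\lceil n\zeta\rceil$, or the empty set if there is none. Each block is selected with probability $2\ell/n$, and $P(K=\emptyset)\to0$. Consider the random seminorm given by
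\[
\Delta_n(\kappa)^2=\frac1\ell\sum_{k\in K}\Big[\big(e_k(\kappa)-\kappa(\zeta)E_k\big)^2+\big(e_{k^*}(\kappa)-\kappa(\zeta^*)E_{k^*}\big)^2\Big].
\]
If $\kappa$ is continuous on $[0,1]$, then $\Delta_n(\kappa)\to0$ in probability. This follows from $\ell/n\to0$, $\max_k|\xi_k-k/n|=o_P(1)$, $\Gamma/n=1+o_P(1)$ and $\ell^{-1}\sum_{k\in K}(E_k^2+E_{k^*}^2)=O_P(1)$.

Now let $\kappa\in L^2(0,1)$. The uniform spacing that covers a fixed point has expected length at most $2/(n+1)$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{k=1}^{n-1}e_k(\kappa)^2\le n^2\,\E\sum_{k=1}^{n-1}(\xi_{k+1}-\xi_k)\int_{\xi_k}^{\xi_{k+1}}\kappa^2\le2n\|\kappa\|^2.
\]
All indices $k$ and $k^*$ are distinct, $\E E_k^2=2$, and $\E[\kappa(\zeta)^2+\kappa(\zeta^*)^2]=2\|\kappa\|^2$. Hence $\E\Delta_n(\kappa)^2\le16\|\kappa\|^2$. By density of the continuous functions, $\Delta_n(\kappa)\to0$ in probability for every $\kappa\in L^2(0,1)$. Replacing $\gamma$ by the bounded function $\gamma\mathbf 1_{[\eta,1-\eta]}$ changes $\Delta_n$ with probability at most $4\eta+o(1)$. Therefore $\Delta_n(\gamma)\to0$ in probability as well.

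Put $a=\gamma(\zeta)$ and $b=\gamma(\zeta^*)$. We have shown that the root mean square distance on $K$ between $D_k$ and $aE_k\pm bE_{k^*}$ tends to zero, where the sign is minus for $qZ_n$. By the law of large numbers, applied conditionally on $\zeta$, the mean and variance of the selected block converge in probability to $a\pm b$ and $a^2+b^2$. Since
\[
2(a^2+b^2)-(a\pm b)^2=(a\mp b)^2,
\]
the unordered pair \eqref{eq:pair} converges in probability to $\{a,b\}$. For a bounded continuous $\varphi$, the average of $\varphi$ over this pair thus converges in $L^1$ to $\frac12[\varphi(a)+\varphi(b)]$. Integrating over $\zeta$ gives $\int\varphi\,d\nu_n\to\int_0^1\varphi(\gamma(u))\,du$ in $L^1$.
\end{proof}

\begin{theorem}\label{thm:jumps}
Let $0<\eps<1/2$, and let the logarithms of the observations be independent with a fixed distribution function $G\in\N(\theta)$. For either curve, $\widehat T_n$ converges in probability to a limit $T_0(G)$ that satisfies $T_0(G)\le\theta\le\lambda_0T_0(G)$.

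Under \textup{(C)}, the functional $\frac12[\tau(T_0)+\tau(\lambda_0T_0)]$ minimises $b_\eps(\cdot\,;\tau)$ over all functionals of $G$. The minimum is given by \eqref{eq:minimax} with $\lambda_0$ in place of $\lambda_Z$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:param}, $G^{-1}$ is locally Lipschitz, so Lemma~\ref{lem:jumps} applies. For $\omega<1$ the map $\nu\mapsto\int_0^\omega\nu^{-1}$ is weakly continuous on distributions on $[0,\infty)$, by bounded convergence. Also, $\int_0^\omega\nu^{-1}$ is the least integral of $\gamma$ over a set of measure $\omega$. After a change of variable, the limit of $\widehat T_n$ is therefore given by
\[
S(\alpha_0+\delta)\,T_0(G)=\theta\inf\Big\{\int_J g(\phi(t))\phi'(t)\,dt:\ J\subset(0,2m),\ |J|=\alpha_0+\delta\Big\}.
\]
The image under $\phi$ of the measure $\mathbf 1_J\phi'\,dt$ is dominated by Lebesgue measure. Its mass is at least $|J|-\int_0^{2m}(1-\phi')=\alpha_0$. By \eqref{eq:S}, the infimum is at least $S(\alpha_0)$. Next choose $t$ with $\phi(t)=u_{\alpha_0+\delta}$. The interval $J=[t,t+\alpha_0+\delta]$ lies in $(0,2m)$, since $t\le\phi(t)+\delta$, and it gives an integral of at most $S(\alpha_0+\delta)$. This proves the first claim. The upper bound on the bias follows as in Corollary~\ref{cor:minimax}.

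The matching lower bound is the classical two-point argument \cite{Huber1964,HS1993}, which we include to identify the constant. Let $I=[q(u_{\alpha_0+\delta}),q(v_{\alpha_0+\delta})]$. Choose $\mu$ so that $y\mapsto\mu+\lambda_0y$ maps $[q(u_{\alpha_0}),q(v_{\alpha_0})]$ onto $I$, and let $f_2$ be the density of $\mu+\lambda_0W$. Minimality of $\alpha_0$ gives $S'(\alpha_0+\delta)=\lambda_0S'(\alpha_0)$, which means that $f=f_2$ at both ends of $I$. By (C), $f\ge f_2$ exactly on $I$. Thus $\int\max(f,f_2)=(\alpha_0+\delta)+(1-\alpha_0)=1+\delta$. The density $(1-\eps)\max(f,f_2)$ defines an element of $\N(1)\cap\N(\lambda_0)$, and rescaling gives an element of $\N(\theta)\cap\N(\lambda_0\theta)$.
\end{proof}

\begin{remark}
The convergence in Theorem~\ref{thm:jumps} is proved for each fixed $G$. We do not claim that it is uniform in the contaminating distribution.
\end{remark}

\section{Weibull distribution}\label{sec:weibull}
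For the Weibull distribution with shape $\beta$ and scale $\sigma$ we have $\theta=1/\beta$, $\mu=\log\sigma$ and
\[
f(y)=\exp(y-e^y),\qquad q(u)=\log(-\log(1-u)).
\]

\subsection{Verification of the conditions}
\begin{lemma}
Conditions \textup{(Z)}, \textup{(D)} and \textup{(C)} hold in the Weibull, lognormal and log-logistic models.
\end{lemma}
\begin{proof}
In all three cases $f$ is smooth and $(\log f)''<0$. Condition (Z) means that $(ww')''/w''$ is strictly increasing.

For the Weibull model put $x=e^y$. Differentiation with respect to $y$ gives
\[
w'=(x-1)w,\qquad w''=(x^2-x+1)w,\qquad (ww')''=(4x^3-6x^2+7x-4)w^2.
\]
The derivative of $(ww')''/w''$ equals $wP(x)/(x^2-x+1)^2$, where
\begin{align*}
P(x)&=4x^6-10x^5+19x^4-23x^3+24x^2-12x+4\\
&=x^4(4x^2-10x+7)+x^2(12x^2-23x+15)+(3x-2)^2.
\end{align*}
The first two quadratics have negative discriminants, so $P>0$ and (Z) holds. Next, $(\log g)'(u)=1/(1-u)-g(u)$, and $1/g(u)=-(1-u)\log(1-u)\le u$. Hence
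\[
\frac{d}{dt}\log\frac{g(1-t)}{g(t)}=g(t)+g(1-t)-\frac1t-\frac1{1-t}\ge0,
\]
which is (D). The logarithmic derivative of the ratio in (C), multiplied by $e^{-y}$, is
\[
(1-\lambda^{-1})e^{-y}+\lambda^{-1}e^{-\mu/\lambda}e^{-(1-1/\lambda)y}-1.
\]
It decreases strictly from $\infty$ to $-1$, so (C) holds.

In the other two models (D) holds by symmetry. For the normal density, $(ww')''/w''=w(y)\,[4y+2y/(1+y^2)]$ is odd and strictly increasing on $[0,\infty)$. The logarithm of the ratio in (C) is a strictly concave quadratic. For the logistic density, $w=2+2\cosh y$, and (Z) holds with $\Psi(s)=4+2s^2+2\sqrt{4+s^2}$. The logarithmic derivative of the ratio in (C) is $\lambda^{-1}\tanh((y-\mu)/(2\lambda))-\tanh(y/2)$. It changes sign, and at each of its zeros its derivative equals $(\lambda^{-2}-1)/2<0$.
\end{proof}

\subsection{Bias of the MD estimators}
Choose one of the two curves. In the Weibull model it has the form $\tau(\theta)=1-e^{-\theta c}$, where
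\[
c(p)=q((1+p)/2)-q(p/2)\qquad\text{or}\qquad c(p)=q(1-p/2)-q(p/2).
\]
In both cases $c$ is positive and square integrable, and $c(p)\sim\log(1/p)$ as $p\to0$. Let $C_G$ be the corresponding curve of $G$. The MD functional of \cite{Piatek} is a minimiser $\theta_{MD}(G)$ of $\|C_G-\tau(\vartheta)\|$. We allow $\vartheta\in[0,\infty]$, so that a minimiser always exists.

\begin{theorem}\label{thm:md}
In the Weibull model, $\log\theta_{MD}$ has infinite maximum bias for every $0<\eps<1/2$. There is a constant $c_0>0$ such that, for all sufficiently small $\eps$,
\[
b_\eps\big(\tau(\theta_{MD});\tau\big)\ge c_0\,\eps\log(1/\eps),
\]
whereas the minimum over functionals of the same curve is $O(\eps)$. The same two bounds hold for the corresponding index.
\end{theorem}
\begin{proof}
Fix $\theta$, take $\mu=0$, and let $H$ be a point mass at $y_0$. For $p<2\eps$ we have $G^{-1}(p/2)\le y_0$, while $G^{-1}(1/2)\ge\theta q(1-m)$. We can thus choose $y_0$ so that $C_G\ge1/2$ on $(\eps,2\eps)$. At a finite minimiser $\vartheta$ the right derivative of the squared distance is nonnegative. This gives
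\[
\vartheta\|c\|^2\ge\int_0^1(1-e^{-\vartheta c})\,c\,e^{-\vartheta c}\ge\int_0^1C_G\,c\,e^{-\vartheta c}\ge\frac12\int_\eps^{2\eps}c\,e^{-\vartheta c}.
\]
The first expression increases in $\vartheta$ and the last one decreases. Hence $\theta_{MD}(G)\ge\vartheta_\eps$, where $\vartheta_\eps>0$ is the point at which they are equal. This number does not depend on $\theta$. Letting $\theta\to0$ proves the first claim. It also shows that the maximum bias, for the curve and for the index, is at least
\[
\int_0^1\tau(\vartheta_\eps)\ge\min(\vartheta_\eps,1)\int_0^1\tau(1),
\]
where we used concavity and monotonicity of $\tau$ in $\vartheta$.

Put $\Lambda=\log(1/\eps)$. For small $\eps$ we have $\Lambda/2\le c\le2\Lambda$ on $(\eps,2\eps)$. So either $\vartheta_\eps\ge1/\Lambda$, or $\vartheta_\eps\|c\|^2\ge\eps\Lambda/(4e^2)$. As $\eps\Lambda^2\to0$, the lower bound follows in both cases.

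Finally, $0\le\tau(\lambda\theta)-\tau(\theta)\le e^{-1}\log\lambda$ for $\lambda\ge1$. We have $\log\lambda_Z=O(\eps)$ because $S$ is continuously differentiable, and $\lambda_D\le U(1/4)/L(1/4)=1+O(\eps)$. Corollary~\ref{cor:minimax} completes the proof.
\end{proof}

\begin{remark}
The lower bound is obtained for large $\beta$, that is, for a nearly equal population with a few very small observations. It concerns the worst case over the model and is not a statement about a fixed $\beta$.
\end{remark}

\section{Numerical comparison}\label{sec:numbers}
In the Weibull model, $f(y)=f(y+s)$ holds when $e^y=s/(e^s-1)$. Hence
\[
S^{-1}(s)=(1-e^{-s})\exp\Big(-\frac{s}{e^s-1}\Big).
\]
Table~\ref{tab:lambda} gives rounded values of the three factors, obtained from this formula and from the definition of $\lambda_D$. They are not used in the proofs. The minimax bias for $\log\beta$ is one half of the logarithm of each entry. At these contamination levels $qZ$ loses little in comparison with the whole distribution, while the loss for $qD$ grows quickly above $\eps=0.2$.

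\begin{table}[ht]
\centering
\caption{Largest ratio of two Weibull shape parameters whose $\eps$-contaminations can have the same distribution, $qZ$ curve or $qD$ curve}
\label{tab:lambda}
\begin{tabular}{l|ccccc}
$\eps$&0.05&0.1&0.2&0.3&0.4\\ \hline
distribution, $\lambda_0$&1.12&1.28&1.75&2.72&5.88\\
$qZ$ curve, $\lambda_Z$&1.13&1.31&1.84&3.00&6.93\\
$qD$ curve, $\lambda_D$&1.17&1.42&2.54&12.19&$\infty$
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
In the Weibull, lognormal and log-logistic models, no functional of $qZ$ has smaller maximum bias than a rule based on the lowest point of the curve. For $\eps<1/3$, no functional of $qD$ improves on a single ratio of quantiles, and for larger $\eps$ none improves on a constant. These limits apply to every choice of a fixed weight or norm in the MD method. In the Weibull model the unweighted $L^2$ method misses them by an unbounded factor as $\eps\to0$.

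The jumps of the empirical curve remove the loss when the contaminating distribution is fixed and the observations are independent. For $qD_n$ they cannot overcome the threshold $1/3$ when the outliers may depend on the sample. We leave open the intermediate case, in which the observations are independent but the contaminating distribution may change with $n$, and the exact minimax bias for functionals of both curves together.

\end{document}
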